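# Lattice-Based Graded Logic with Positive Introspection: Finite Models and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The graded logic of Chatalic and Froidevaux has one modal operator for each element of a finite distributive lattice of certainty grades. We ask what happens when every grade is positively introspective. Since joins are interpreted by unions, this forces unions of transitive relations to be transitive. For each fixed lattice, we show that the resulting logic has the finite model property and is PSPACE-complete, and that satisfiability is in NEXPTIME when an arbitrary $\exists^*\forall^*$ condition on interpretations is part of the input. One such condition says that meets are interpreted by intersections. Under it, as soon as three initial grades are pairwise incomparable, satisfiability is NEXPTIME-complete and some formulas have only infinite models.

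## 1. INTRODUCTION

A system that reasons with uncertain knowledge usually has access to its own assessments. If it holds $A$ with certainty at least $\alpha$, it should be at least as certain that it does so. This is *positive introspection*, the scheme $[\alpha]A\to[\alpha][\alpha]A$. The multimodal logic of [Chatalic & Froidevaux 1992] can express it, but does not assume it.

On a totally ordered scale, introspection just gives a chain of transitive relations. Partially ordered grades behave differently. A statement supported with grades $\alpha$ and $\beta$ receives the grade $\alpha\vee\beta$, so the accessibility relation of a join is a union. If all grades are introspective, an $\alpha$-step followed by a $\beta$-step must therefore be an $\alpha$-step *or* a $\beta$-step. This is not a Horn condition, and models can no longer be repaired by taking transitive closures. Is the logic still decidable, and at what cost?

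We answer this for an arbitrary fixed lattice.

- With the original semantics, where a meet is a greatest lower bound within the family of accessibility relations, the logic is complete for finite interpretations and is PSPACE-complete.
- With any $\exists^*\forall^*$ first-order condition added to the input, satisfiability is in NEXPTIME. For universal conditions, this bound was known for one transitive relation [Michaliszyn & Otop 2013], whereas two transitive relations lead in general to undecidability [Michaliszyn 2018].
- If meets must be intersections and three initial grades are pairwise incomparable, the NEXPTIME bound is attained and finite models no longer suffice.

Sections 2 and 3 give the axiom system, its semantics and the completeness theorem. Section 4 proves a combinatorial property of paths and derives the PSPACE bound. Section 5 treats first-order conditions, and section 6 treats intersections. Related work is discussed in section 7.

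## 2. THE LANGUAGE

### 2.1 GRADES AND FORMULAS

Let $(\Gamma_0,\preccurlyeq)$ be a finite partially ordered set of *initial grades* with greatest element $T$, and let $\Gamma$ be the distributive lattice that it freely generates. Thus $\Gamma$ is finite, and every order-preserving map from $\Gamma_0$ to a distributive lattice extends to a lattice homomorphism on $\Gamma$.

Formulas are built from countably many atoms, the boolean connectives and the operators $[\alpha]$, $\alpha\in\Gamma$. We write $\langle\alpha\rangle$ for $\neg[\alpha]\neg$. **In all complexity bounds, $\Gamma$ is fixed.**

Let $h$ be the number of steps in a longest chain of $\Gamma$, and put $\kappa(n)=(n+1)^{2^h}$. There are fewer than $\kappa(n)$ binary trees of depth at most $h$ with leaves labelled from a set of size $n$. Indeed, their numbers by depth satisfy $t_0=n$ and $t_{j+1}=n+t_j^2$.

### 2.2 AXIOM SYSTEM

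The system $\Sigma_\Gamma$ of [Chatalic & Froidevaux 1992] contains classical logic, the scheme K for each $[\alpha]$, necessitation for $[T]$, the axiom $\neg[T]\mathrm{false}$, and

$$([\alpha]A\wedge[\beta]A)\to[\alpha\vee\beta]A. \tag{A1}$$

It describes the order on $\Gamma$ by means of a reserved atom $p_0$. Write $O(\alpha,\beta)$ for $[\beta]p_0\to[\alpha]p_0$. The remaining axioms amount to certain formulas $O(\alpha,\beta)$ with $\alpha\preccurlyeq\beta$. There are two further rules:

- from $O(\alpha,\beta)$ and $O(\alpha,\gamma)$, infer $O(\alpha,\beta\wedge\gamma)$;
- from $O(\alpha,\beta)$, infer $[\beta]A\to[\alpha]A$.

By Theorem 1 of that paper, $O(\alpha,\beta)$ is derivable whenever $\alpha\preccurlyeq\beta$. In that case we obtain *weakening*, $[\beta]A\to[\alpha]A$. In particular every $[\alpha]$ is normal.

**DEFINITION:** $\Sigma^4_\Gamma$ is $\Sigma_\Gamma$ together with the scheme $[\alpha]A\to[\alpha][\alpha]A$ for every $\alpha\in\Gamma$.

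**Example 1:** Suppose that a diagnosis $p$ is supported with two incomparable grades $\alpha$ and $\beta$. By (A1) and introspection we get $[\alpha\vee\beta][\alpha\vee\beta]p$, and weakening gives $[\alpha][\beta]p$. Introspection for compound grades thus links the initial grades to one another.

### 2.3 A CLOSURE OPERATION

For incomparable $\alpha$ and $\beta$, put

$$[\alpha]A*[\beta]B\;=\;[\alpha\vee\beta]\big((A\wedge[\alpha]A)\vee(B\wedge[\beta]B)\big).$$

Let $C$ be the displayed disjunction. Introspection gives $[\alpha]A\to[\alpha]C$ and $[\beta]B\to[\beta]C$. By (A1), $\Sigma^4_\Gamma$ therefore proves

$$([\alpha]A\wedge[\beta]B)\to([\alpha]A*[\beta]B). \tag{1}$$

For a formula $\varphi$ of length $n$, let $\mathcal B$ be the closure under $*$ of the set consisting of $[T]\mathrm{false}$ and the subformulas $[\alpha]A$ of $\varphi$. The operation $*$ strictly raises both grades, so it can be nested to depth at most $h$. Hence $\mathcal B$ has at most $\kappa(n)$ members, each of length $O(n)$.

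## 3. SEMANTICS

**DEFINITIONS:**

- A **graded frame** is a nonempty set with transitive relations $(R_\alpha)_{\alpha\in\Gamma}$ such that $R_{\alpha\vee\beta}=R_\alpha\cup R_\beta$. It is **serial** if $R_T$ is serial.
- An **introspective interpretation** is a serial graded frame with a valuation, such that

  (G) $R_\gamma\subseteq R_\alpha\cap R_\beta$ implies $R_\gamma\subseteq R_{\alpha\wedge\beta}$.
- It is **exact** if $R_{\alpha\wedge\beta}=R_\alpha\cap R_\beta$ for all $\alpha,\beta$.

Truth at a world is defined as usual. In a graded frame, $\alpha\preccurlyeq\beta$ implies $R_\alpha\subseteq R_\beta$, and

$$xR_\alpha y\text{ and }yR_\beta z\quad\text{imply}\quad xR_\alpha z\text{ or }xR_\beta z. \tag{2}$$

Condition (G) says that $R_{\alpha\wedge\beta}$ is the greatest lower bound of $R_\alpha$ and $R_\beta$ within the family. Introspective interpretations are thus the $\Gamma$-interpretations of [Chatalic & Froidevaux 1992] whose relations are all transitive.

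**LEMMA 1:** *A formula satisfiable on a serial graded frame is satisfiable in an introspective interpretation with at most $|\Gamma|$ additional worlds. Moreover, $O(\alpha,\beta)$ is valid in all introspective interpretations iff $\alpha\preccurlyeq\beta$.*

PROOF: For each $\delta\ne T$, add an isolated world $u_\delta$ where $p_0$ is false, with an $R_\alpha$-loop iff $\alpha\not\preccurlyeq\delta$. The frame remains serial and graded. If $\alpha\not\preccurlyeq\beta$, the loop at $u_\beta$ lies in $R_\alpha\setminus R_\beta$, and $O(\alpha,\beta)$ fails there. So $\alpha\mapsto R_\alpha$ is an order embedding, which gives (G). If $\alpha\preccurlyeq\beta$, then $O(\alpha,\beta)$ is valid because $R_\alpha\subseteq R_\beta$. ∎

**THEOREM 1 (Soundness):** *Every theorem of $\Sigma^4_\Gamma$ is valid in all introspective interpretations.*

PROOF: The axioms are valid by the definition of a serial graded frame. Modus ponens and necessitation preserve validity. So do the two rules about $O$, by Lemma 1. ∎

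**THEOREM 2 (Completeness):** *Every $\Sigma^4_\Gamma$-consistent formula $\varphi$ of length $n$ is satisfiable in an introspective interpretation with at most $2^{n+\kappa(n)}+|\Gamma|$ worlds.*

PROOF: A *type* assigns truth values to the atoms of $\varphi$ and the members of $\mathcal B$, falsifying $[T]\mathrm{false}$ and satisfying all instances of (1) within $\mathcal B$. By boolean evaluation, it also gives a value to $\varphi$ and to $A$ for each $[\alpha]A\in\mathcal B$. For types $x,y$, put

$$xR_\alpha y\iff y\text{ satisfies }B\wedge[\beta]B\text{ whenever }[\beta]B\in\mathcal B\text{ is true in }x\text{ and }\alpha\preccurlyeq\beta .$$

These relations are transitive and increase with $\alpha$. To see that they form a graded frame, suppose $(x,y)\notin R_\alpha\cup R_\beta$. Then $x$ satisfies some $[\alpha']A$ and $[\beta']B$, with $\alpha\preccurlyeq\alpha'$ and $\beta\preccurlyeq\beta'$, such that $y$ falsifies both $A\wedge[\alpha']A$ and $B\wedge[\beta']B$. If $\alpha'$ and $\beta'$ are comparable, the formula with the greater grade shows that $(x,y)\notin R_{\alpha\vee\beta}$. Otherwise $[\alpha']A*[\beta']B$ shows it.

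A *witness* for $[\alpha]A$ at $x$ is an $R_\alpha$-successor of $x$ that falsifies $A$. We eliminate types in rounds. Each round removes every type that falsifies a member of $\mathcal B$ for which it has no remaining witness.

If any types survive, they form a graded frame, which is serial because of $[T]\mathrm{false}$. By induction, each subformula of $\varphi$ is true at exactly those survivors that assign it the value true.

By (1), every maximal consistent set $S$ induces a type. If $[\alpha]A\notin S$, normality gives a maximal consistent set $S'\supseteq\{C:[\alpha]C\in S\}\cup\{\neg A\}$. If $[\beta]B\in S$ and $\alpha\preccurlyeq\beta$, then $[\alpha](B\wedge[\beta]B)\in S$ by introspection and weakening. So the type of $S'$ is a witness at the type of $S$. The induced types therefore all survive, and one of them satisfies $\varphi$. We conclude by Lemma 1. ∎

## 4. THE COST OF INTROSPECTION

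### 4.1 PATHS IN GRADED FRAMES

Consider an alphabet of $n$ letters, each letter $\ell$ having a grade $\mathrm{gr}(\ell)$. The grade $\mathrm{gr}(w)$ of a nonempty word $w=\ell_1\dots\ell_m$ is the join of the grades of its letters. A *$w$-path* in a graded frame is a sequence $x_0,\dots,x_m$ with $x_{i-1}R_{\mathrm{gr}(\ell_i)}x_i$ for all $i$. We write $w^-$ for $w$ without its last letter, and ${}^-w$ for $w$ without its first.

**DEFINITION:** The **signature** of a one-letter word is its letter. For longer words,

$$\sigma(w)=\begin{cases}\sigma(w^-)&\text{if }\mathrm{gr}(w^-)=\mathrm{gr}(w),\\ \sigma({}^-w)&\text{if }\mathrm{gr}(w^-)\ne\mathrm{gr}(w)=\mathrm{gr}({}^-w),\\ (\sigma(w^-),\sigma({}^-w))&\text{otherwise.}\end{cases}$$

A signature is a binary tree of depth at most $h$, so there are at most $\kappa(n)$ signatures. The join of the grades of the leaves of $\sigma(w)$ is $\mathrm{gr}(w)$.

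The next lemma says that, if a path leads to a second path with the same signature, one of its steps can be redirected into the second path.

**LEMMA 2 (Crossing):** *Let $w=\ell_1\dots\ell_m$ and $w'=\ell'_1\dots\ell'_{m'}$ have the same signature, and let $\gamma$ be their grade. Let $x_0,\dots,x_m$ be a $w$-path and $y_0,\dots,y_{m'}$ a $w'$-path, with $x_{m-1}R_\gamma y_1$. Then there are $i,j$ such that $\ell_i=\ell'_j$ and $x_{i-1}R_{\mathrm{gr}(\ell_i)}y_j$.*

PROOF: We use induction on $m+m'$. Suppose first that one of the first two cases of the definition applies to $w$ or $w'$, and delete the corresponding letter. The signature is unchanged, and the hypothesis persists:

- if the last letter of $w$ is deleted, we have $x_{m-2}R_\gamma x_{m-1}R_\gamma y_1$;
- if the first letter of $w'$ is deleted, we have $x_{m-1}R_\gamma y_1R_\gamma y_2$;
- the other two deletions do not affect it.

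If both words are single letters, the hypothesis is the conclusion.

In the remaining case both signatures are pairs. Then $w^-$ and $w'^-$ share a signature and a grade $\alpha$, while ${}^-w$ and ${}^-w'$ share a signature and a grade $\beta$. Since $\gamma=\alpha\vee\beta$, we have $x_{m-1}R_\alpha y_1$ or $x_{m-1}R_\beta y_1$. In the first case $x_{m-2}R_\alpha y_1$, and the induction hypothesis applies to $w^-,w'^-$. In the second $x_{m-1}R_\beta y_2$, and it applies to ${}^-w,{}^-w'$. ∎

**LEMMA 3 (Repetition):** *Put $N(n,k)=(k\,\kappa(n))^{h+1}$. Every word of length $N(n,k)$ has a factor, of some grade $\gamma$, containing $k$ disjoint factors of grade $\gamma$ with the same signature.*

PROOF: Cut the word into $k\,\kappa(n)$ pieces of equal length. If some piece has a smaller grade than the whole, start again with that piece. This can happen at most $h$ times. When it no longer happens, apply the pigeonhole principle to the pieces. ∎

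### 4.2 POLYNOMIAL SPACE

**THEOREM 3:** *For every fixed $\Gamma$, satisfiability in introspective interpretations is PSPACE-complete.*

PROOF: Take the members of $\mathcal B$ as letters, with $\mathrm{gr}([\alpha]A)=\alpha$, and put $N=N(|\mathcal B|,2|\mathcal B|+2)$. The *rank* of an eliminated type is the round in which it is removed. We show that no rank exceeds $N$.

A type of rank $r>1$ falsifies some letter all of whose witnesses have rank less than $r$. One of these has rank $r-1$, since the type was not removed earlier. A type of rank greater than $N$ thus starts an $\ell_1\dots\ell_N$-path of decreasing rank in which

> every witness for $\ell_i$ at the source of step $i$ has smaller rank than that source.

Apply Lemma 3. Along the factor of grade $\gamma$, the set of true formulas $[\beta]B\in\mathcal B$ with $\gamma\preccurlyeq\beta$ can only grow, so it changes at most $|\mathcal B|$ times. Hence two of the $2|\mathcal B|+2$ factors lie in a stretch where this set is constant. Let $y_0,\dots,y_{m'}$ be the path of the earlier factor and $x_0,\dots,x_m$ that of the later one.

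The types $y_0$ and $x_{m-1}$ have the same $R_\gamma$-successors, so $x_{m-1}R_\gamma y_1$. By Lemma 2, some $y_j$ is a witness at some $x_{i-1}$ for the letter of the step leaving $x_{i-1}$. Its rank is at least that of $x_{i-1}$, a contradiction.

So a type survives iff it survives $N$ rounds. This is tested by a recursion of depth $N$ that enumerates types of polynomial size. By Theorem 1 and the proof of Theorem 2, $\varphi$ is satisfiable iff some survivor satisfies it. The problem is therefore in PSPACE.

For hardness, take all the relations equal. This shows that the $[T]$-fragment is KD4, and every normal logic between K and S4 is PSPACE-hard [Ladner 1977]. ∎

## 5. ADDING POSTULATES

**DEFINITION:** A **postulate** is a sentence $\exists\vec x\,\forall\vec y\,\theta$, where $\theta$ is a boolean combination of expressions $x=y$, $R_\alpha(x,y)$ and $A(x)$. Here $A$ is any graded formula, and $A(x)$ says that $A$ is true at $x$.

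Postulates can express the satisfiability of a formula, global assumptions, named worlds and exactness.

**THEOREM 4:** *For every fixed $\Gamma$, the problem of whether a given postulate holds in some introspective interpretation is in NEXPTIME. It remains decidable when $\Gamma_0$ is part of the input.*

Filtration is of no use here, since it adds edges that a postulate may forbid. Instead we build a possibly infinite model with a finite description, each finite part of which is copied from a given model.

### 5.1 NORMAL FORM

Regard each subformula occurring in the postulate or in $[T]\mathrm{false}$ as a unary predicate. Conjoin sentences expressing:

- the boolean truth conditions, and the falsity of $[T]\mathrm{false}$ everywhere;
- $([\alpha]A)(x)\wedge R_\alpha(x,y)\to A(y)$;
- the definition of a graded frame;
- condition (G), each instance of which is the disjunction of an existential and a universal sentence.

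Replace equality by a binary symbol, axiomatized as a congruence. We obtain an equality-free $\exists^*\forall^*$ sentence $\Theta$ of polynomial size. We may assume that it has an existential variable.

The *letters* are now the $n$ predicates of the form $\ell=[\alpha]A$, with $\mathrm{gr}(\ell)=\alpha$. Write $x\rhd_\ell y$ for $R_\alpha(x,y)\wedge\neg A(y)$. By taking a quotient and using induction on formulas, we see that the postulate is satisfiable iff $\Theta$ has a model such that

(W) whenever $\ell$ is false at $x$, there is $y$ with $x\rhd_\ell y$.

Fix such a model $I$. Call the values of the existential variables its *named worlds*. We write $R^=_\gamma$ for the reflexive closure of $R_\gamma$.

### 5.2 NODES AND ARROWS

For an ultrafilter $p$, the quantifier $\forall^p s$ means "for all $s$ in some member of $p$", or "for almost all $s$". It commutes with the boolean connectives.

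A *kernel* $F$ from $X$ to $Y$ assigns to each $s\in X$ an ultrafilter $F(s)$ on $Y$. Functions are regarded as kernels with principal values. For an ultrafilter $p$ on $X$, define $pF$ by

$$\forall^{pF}t\ \psi(t)\iff\forall^ps\ \forall^{F(s)}t\ \psi(t).$$

Kernels compose from left to right by $(FG)(s)=F(s)G$, and composition is associative.

A *node* carries a set $X$ of nonempty finite sequences of worlds and an ultrafilter $p$ on $X$. The last world of a sequence $s$ is written $\bar s$. An *arrow* from $(X,p)$ to $(Y,q)$ is a kernel $F$ with $pF=q$. Two such kernels are identified if they agree $p$-almost everywhere, and composition respects this identification.

An arrow $F$ *satisfies* a binary relation $R$ if $\forall^ps\,\forall^{F(s)}t\ \bar sR\bar t$. If two consecutive arrows satisfy $R$ and $R'$, their product satisfies the composite of $R$ and $R'$.

**LEMMA 4 (Sampling):** *Let a finite ordered tree have nodes at its vertices and arrows along its edges. One can choose for each vertex $u$ a world $x_u$, the last world of a sequence of its node, with the following property. Suppose that $u$ precedes or equals $u'$ in preorder, that their last common ancestor carries $p$, and that $F,F'$ are the products of the arrows from this ancestor to $u,u'$. Then an atomic formula $\psi$ holds of $(x_u,x_{u'})$ in $I$ iff*

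$$\forall^ps\ \forall^{F(s)}t\ \forall^{F'(s)}t'\ \ \psi(\bar t,\bar t'). \tag{3}$$

PROOF: Quantify one variable $s_u$ for each vertex, in preorder. At the root use its ultrafilter. At a vertex entered by $G$ from its parent $v$, use $G(s_v)$.

Apply this prefix to $\psi(\bar s_u,\bar s_{u'})$. The quantifiers of vertices not on the branches to $u$ and $u'$ can be deleted, from last to first, because they are vacuous. The remaining ones form three consecutive runs: down to the common ancestor, from there to $u$, and from the ancestor to $u'$. By the definition of composition, they contract to (3).

Each of the finitely many required equivalences therefore holds under the whole prefix. So does their conjunction, which thus holds for some choice of the $s_u$. ∎

We also need the following fact [Hindman & Strauss 1998, chapters 1 and 2]. *If $E$ is a nonempty compact Hausdorff semigroup in which every map $F\mapsto FG$ is continuous, then $E$ has an idempotent $\varepsilon$ such that $\varepsilon E\varepsilon$ is a group.* Inverting $\varepsilon G\varepsilon$ in this group, we get

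$$\text{for every }G\in E\text{ there is }H\in E\text{ with }H\varepsilon=H\text{ and }\varepsilon GH=\varepsilon. \tag{4}$$

### 5.3 A TREE OF WITNESSES

Put $N=N(n,5)$. For each named world we build a finite tree of nodes. Its *main nodes* are indexed by certain words $v$ of length at most $N$, and carry pairs $(X_v,p_v)$. The root is indexed by the empty word. Its only sequence consists of the named world.

A letter $\ell$ is *due* at $v$ if $\forall^{p_v}s\ \neg\ell(\bar s)$. Suppose that $|v|<N$ and $\ell$ is due at $v$. Write $v\ell=\ell_1\dots\ell_i$, and put

$$X_{v\ell}=\{sy: s\in X_v,\ \bar s\rhd_\ell y\},\qquad \gamma_r=\mathrm{gr}(\ell_r\dots\ell_i)\quad(1\le r\le i).$$

Note that $\gamma_1\succcurlyeq\dots\succcurlyeq\gamma_i$. Below $v$ attach a chain of nodes $(v\ell,0),\dots,(v\ell,i)$, all with the set $X_{v\ell}$. The last is the main node $v\ell$. The edges carry the following kernels, and each new ultrafilter is the image of the preceding one.

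- The edge into $(v\ell,0)$ carries a function that extends $s$ by a witness whenever one exists. By (W), one exists for almost all $s$.
- Let $E_r$ be the set of kernels $F$ from $X_{v\ell}$ to itself such that each $F(sy)$ contains the set $\{sy'\in X_{v\ell}:yR^=_{\gamma_r}y'\}$. By transitivity, $E_r$ is a monoid. It is a closed subset of a power of the Stone space of $X_{v\ell}$, and the maps $F\mapsto FG$ are continuous. The edge into $(v\ell,r)$ carries an idempotent $\varepsilon_r\in E_r$ satisfying (4).

The product of the arrows along a downward path is called a *descent*. Almost surely, an edge either extends the current sequence or changes only its last entry. Thus descents from $v$ or from $(v\ell,r)$ almost surely preserve the initial segment lying in $X_v$. In particular, the descent from $v$ to $v\ell$ satisfies $\rhd_\ell$.

The purpose of the idempotents is to make certain descents reversible.

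**LEMMA 5 (Return):** *Let $\nu=(v\ell,r)$ with $r\ge1$, and let $\mu$ be a main node below $\nu$. Suppose that the descent $G$ from $\nu$ to $\mu$ satisfies $R_{\gamma_r}$, and that the descent from $v$ to $\mu$ satisfies $\rhd_\ell$. Then there is an arrow $K$ from $\mu$ to $\nu$ that satisfies $R^=_{\gamma_r}$ and has $K\varepsilon_r=K$. Moreover, $FGK=F$ for every arrow $F$ into $\nu$ with $F\varepsilon_r=F$.*

PROOF: Define $\pi:X_\mu\to X_{v\ell}$ as follows. If $t$ begins with $s\in X_v$ and $\bar s\rhd_\ell\bar t$, put $\pi(t)=s\bar t$. By the second hypothesis this covers almost all $t$. Elsewhere $\pi$ is arbitrary.

By the first hypothesis and the preservation of $s$, the kernel $G\pi$ agrees almost everywhere with some $G'\in E_r$. Choose $H$ for $G'$ by (4), and put $K=\pi H$.

The ultrafilter $p_\nu$ at $\nu$ is fixed by $\varepsilon_r$. Hence $p_\mu K=p_\nu G'H=p_\nu\varepsilon_rG'H=p_\nu$, so $K$ is an arrow. It satisfies $R^=_{\gamma_r}$, because $\pi$ almost surely keeps the last world and $H\in E_r$. Finally, $K\varepsilon_r=K$ and $FGK=F\varepsilon_rG'H=F\varepsilon_r=F$. ∎

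For every pair $\nu,\mu$ as in the lemma, add a *return edge* from $\mu$ to $\nu$ carrying $K$. The arrow of a walk in the resulting graph is the product of the arrows of its edges.

**LEMMA 6:** *The walks have at most exponentially many arrows, that is, $2^{n^{O(1)}}$.*

PROOF: The tree has depth at most $L=(N+1)^2$ and exponential size. Take a shortest walk with given endpoints and a given arrow. Let two successive return edges in it have targets $\nu$ and $\nu'$. Both nodes lie above the source of the second return edge, so they are comparable.

Suppose that $\nu'$ is equal to $\nu$ or below it. Then the walk enters $\nu'$ by an edge $F$, descends by $G$, and returns to $\nu'$ by $K$. Every edge into $\nu'$ is fixed on the right by the idempotent of $\nu'$. So $FGK=F$, and the walk can be shortened.

The targets of the return edges therefore move strictly upwards. The walk has length at most $(L+1)^2$, and there are exponentially many such walks. ∎

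Say that $\ell$ is *settled* at $v$ if some walk from $v$ to a main node indexed by a prefix of $v$, possibly $v$ itself, has an arrow satisfying $\rhd_\ell$. A main node $\ell_1\dots\ell_i$ is *live* if no $\ell_j$ is settled at $\ell_1\dots\ell_{j-1}$.

**LEMMA 7:** *No live node has length $N$.*

PROOF: Let $\ell_1\dots\ell_N$ be a main node, and let $v_i$ be its prefix of length $i$. Lemma 3 gives a factor of grade $\gamma$ containing five disjoint factors $w_0,\dots,w_4$, in this order, all of grade $\gamma$ and of the same signature.

Sample the branch by Lemma 4, and apply Lemma 2 to $w_1$ and $w_4$. Its hypothesis holds by the transitivity of $R_\gamma$. We get positions $i$ in $w_1$ and $j$ in $w_4$, with $\ell_i=\ell_j=[\alpha]A$, such that the descent from $v_{i-1}$ to $v_j$ satisfies $R_\alpha$. All sequences of $X_{v_j}$ end in a world where $A$ is false, so this descent satisfies $\rhd_{\ell_i}$.

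Let $r$ be the first position of $w_0$. Then $\mathrm{gr}(\ell_r\dots\ell_i)=\gamma$. The descent from $(v_i,r)$ to $v_i$ satisfies $R^=_\gamma$, since the later grades of that chain are at most $\gamma$. The descent from $v_i$ to $v_j$ satisfies $R_\gamma$. So there is a return edge from $v_j$ to $(v_i,r)$, and hence a walk from $v_j$ to $v_i$ whose arrow satisfies $R^=_\gamma$.

Now consider the walk that descends through $w_3$, continues to $v_j$, goes back to $v_i$ in this way, and descends through $w_2$. Sample it, and apply Lemma 2 to $w_3$ and $w_2$, in this order. As before, we get positions $i'$ in $w_3$ and $j'$ in $w_2$ such that a walk from $v_{i'-1}$ to $v_{j'}$ satisfies $\rhd_{\ell_{i'}}$. Since $j'\le i'-1$, the letter $\ell_{i'}$ is settled at $v_{i'-1}$. ∎

### 5.4 PROOF OF THEOREM 4

Form a finite graph $\Delta$ on the live nodes of all the trees. For each letter $\ell$ due at a live node $v$, give $v$ one outgoing edge:

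- if $\ell$ is settled at $v$, the edge has the endpoint and the arrow of a walk that settles it;
- otherwise it leads to $v\ell$ and carries the descent. This node exists by Lemma 7 and is live.

In both cases the arrow satisfies $\rhd_\ell$. Add a start node with a single sequence, and join it to each root by the unique arrow. Order the edges leaving each vertex.

The paths from the start node form an ordered tree. Let $I^*$ have the nonempty paths as its worlds, with atomic formulas defined by (3). By Lemma 4, every finite subset of $I^*$ has a map into $I$ that preserves atomic formulas and their negations, and sends the paths of length one to the corresponding named worlds. Hence $I^*$ satisfies $\Theta$. It also satisfies (W): a letter false at a path is due at its endpoint, and the corresponding edge supplies a witness.

The structure $I^*$ is determined by three pieces of data:

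- the graph $\Delta$;
- the multiplication table of the arrows of its paths;
- the truth values of (3), for pairs of these arrows with a common source.

By Lemma 6, these data have exponential size. The algorithm guesses such data, using abstract symbols for arrows, and checks that the table is that of a category. It checks (W) on the edges of $\Delta$, as above. It then checks $\Theta$, assigning the paths of length one to the existential variables.

For this last step, define the *shape* of a tuple of paths. It is the tree formed by the empty path, the members of the tuple and their longest common prefixes. Each of its edges is labelled by the first edge and the arrow of the corresponding path segment. The shape determines the atomic formulas true of the tuple.

A candidate shape occurs iff its labels fit end to end from the start node, siblings have different first edges, and each label comes from a nonempty path. The last condition is a reachability problem in the table. Tuples of polynomial length have exponentially many shapes, so all can be checked in exponential time.

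Accepted data define a model of $\Theta$ and (W). Conversely, we have shown that acceptable data exist whenever such a model exists. All the bounds are computable from $\Gamma_0$ and the postulate, which gives the second assertion. ∎

## 6. MEETS AS INTERSECTIONS

In this section $\Gamma_0$ contains three pairwise incomparable grades $a,b,c$.

**LEMMA 8:** *Let each pair of elements of a nonempty set have a label $d(x,y)\subseteq\{a,b,c\}$, such that $d(x,z)$ always includes $d(x,y)$ or $d(y,z)$. Then, with any valuation, the set carries an exact introspective interpretation in which $R_a,R_b,R_c$ are given by the labels.*

PROOF: Every union of some of these three relations is transitive. Send $T$ to the total relation. Send any other $\delta\in\Gamma_0$ to the union of those among $R_a,R_b,R_c$ whose index is at most $\delta$. This map preserves order, so it extends to a homomorphism into the lattice of all binary relations. By distributivity, every value is an intersection of unions as above or of total relations, and so is transitive. ∎

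**THEOREM 5:** *If $\Gamma_0$ has three pairwise incomparable elements, some formula is satisfiable in an exact introspective interpretation but in no finite one.*

PROOF: Take $p_1\wedge C\wedge[a\vee b\vee c]C$, where $C$ is the conjunction of

- $p_1\to\langle a\rangle p_2\wedge[b]\neg p_3$,
- $p_2\to\langle b\rangle p_3\wedge[b]\neg p_1\wedge[a]\mathrm{false}\wedge[b\wedge c]\mathrm{false}$,
- $p_3\to\langle c\rangle p_1$.

On $\mathbb N\times\{1,2,3\}$, let $p_j$ hold exactly at the worlds $(i,j)$. Label the pairs from $(i,1)$ to $(i,2)$ and $(i,3)$ by $\{a\}$, and the pair from $(i,2)$ to $(i,3)$ by $\{b\}$. Label all pairs that increase the first coordinate by $\{c\}$, and all others by $\emptyset$. Lemma 8 gives a model.

In a finite model, following the diamonds yields a cycle $x_1R_ax_2R_bx_3R_c\dots x_1$, with $p_j$ true at $x_j$. By (2) and the boxes in $C$, we get in turn $x_1R_ax_3$, $x_2R_cx_1$ and $x_2R_cx_3$. Exactness then gives $x_2R_{b\wedge c}x_3$, which $C$ forbids. ∎

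**THEOREM 6:** *For every fixed $\Gamma_0$ with three pairwise incomparable elements, satisfiability in exact introspective interpretations is NEXPTIME-complete.*

PROOF: The upper bound follows from Theorem 4. For hardness we use oracle-3-satisfiability, which is NEXPTIME-complete [Babai & al. 1991]. An instance is a boolean formula $\Phi(u_1,\dots,u_k,t_1,t_2,t_3)$ with three designated subtuples $\vec u^{\,1},\vec u^{\,2},\vec u^{\,3}$ of $\vec u$, each of length $n-1$. It is positive if there is $f:\{0,1\}^{n-1}\to\{0,1\}$ such that $\Phi$ holds for all $\vec u$ when $t_i=f(\vec u^{\,i})$.

Our formula lets a path list entries $(\vec x,f(\vec x))$, pose one query, and then check that a word $\vec v$ contradicting one of the answers was never listed. Besides the atoms $x_1,\dots,x_n$, $v_1,\dots,v_n$ and those of $\Phi$, it uses the *role* atoms

$$e_0,\dots,e_{n-1},\qquad q_0,\dots,q_k,\qquad m_1,m_2,m_3,\qquad y_0,\dots,y_n,\qquad z_1,\dots,z_n.$$

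Write $e$ for $e_{n-1}$ and $q$ for $q_k$. Let $\lambda^i_1,\dots,\lambda^i_n$ be the literals $\vec u^{\,i},\neg t_i$. A clause containing $\pm$ stands for two clauses, each with one sign throughout. Let $C$ be the conjunction of the following clauses, where $1\le i\le3$ and $1\le j\le n$ in (C3)–(C6).

- **(C1)** $e_{i-1}\to\langle a\wedge b\rangle(e_i\wedge\pm x_i)$ and $e_{i-1}\wedge\pm x_j\to[a\wedge b](e_i\to\pm x_j)$, for $1\le i<n$ and $1\le j<i$. The same clauses are included for $q_0,\dots,q_k$ and $u_1,\dots,u_k$.
- **(C2)** $e\to\langle c\rangle e_0\wedge\langle c\rangle q_0$.
- **(C3)** $q\to\Phi\wedge\langle a\rangle m_i$; $\quad q\wedge\pm\lambda^i_j\to[a](m_i\to\pm v_j)$; $\quad m_i\wedge\pm v_j\to[b]{\pm v_j}$.
- **(C4)** $m_i\to\langle b\rangle y_0$; $\quad y_{j-1}\to\langle c\rangle y_j$; $\quad y_j\to\langle a\wedge b\rangle z_j$.
- **(C5)** $e\to[b\vee c]\neg m_i$; $\quad m_i\to[a\vee c]\mathrm{false}$; $\quad y_{j-1}\to[c]\neg z_j$.
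- **(C6)** $e\to[b]\neg y_0\wedge[a]\neg y_n$; $\quad e\wedge\pm x_j\to[a\wedge b]\neg(z_j\wedge\pm v_j)$.

The formula $\varphi=e_0\wedge C\wedge[a\vee b\vee c]C$ is computable in polynomial time.

*Suppose that $\varphi$ has an exact model.* By (C1) and (C2), a single path from the initial world visits an $e$-world for every value of $x_1,\dots,x_{n-1}$. Define $f$ by the values of $x_n$ at these worlds.

Assume that $\Phi$ fails under $f$ for some $\vec u$. Extend the path to a $q$-world carrying $\vec u$. Since $\Phi$ holds there, some $t_i$ differs from $f(\vec u^{\,i})$. Continue to an $m_i$-world $M$. Its word $\vec v$ equals the word $x_1\dots x_n$ of some $e$-world $E$ on the path.

Let $Y_0,\dots,Y_n,Z_1,\dots,Z_n$ be worlds supplied by (C4). By (2) and (C5), we have $ER_aM$, $MR_bY_j$, $MR_bZ_j$ and $Y_{j-1}R_{a\wedge b}Z_j$. So every $Z_j$ carries $\vec v$, and every $Y_j$ is an $R_a$- or $R_b$-successor of $E$.

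By (C6), $ER_aY_0$ holds and $ER_aY_n$ does not. Hence $ER_aY_{j-1}$ and $ER_bY_j$ for some $j$. By transitivity, $ER_aZ_j$ and $ER_bZ_j$. Exactness gives $ER_{a\wedge b}Z_j$, contradicting (C6). So the instance is positive.

*Suppose that $f$ solves the instance.* Build a tree from an $e_0$-world by giving each world one child for each diamond that its role requires. Every world has exactly one role. A *block* is a maximal set of worlds connected by steps from (C1).

Copy the chosen bits downwards within each block. Put $x_n=f(x_1,\dots,x_{n-1})$ at $e$-worlds and $t_i=f(\vec u^{\,i})$ at $q$-worlds. At an $m_i$-world and below it, give $v_j$ the value that $\lambda^i_j$ has at the parent of that $m_i$-world.

Call the worlds in blocks *upper*, the $m_i$-worlds *middle*, and the others *lower*. Only pairs consisting of a world and a proper descendant get a nonempty label:

| Pair $(w,w')$ | Label |
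|---|---|
| upper, upper | $\{a,b\}$ within a block, otherwise $\{c\}$ |
| upper, middle | $\{a\}$ |
| middle, lower | $\{b\}$ |
| lower, lower | $\{a,b\}$ for roles $(y_{j-1},z_j)$ and $(y_j,z_j)$, otherwise $\{c\}$ |
| upper, lower | $\{c\}\cup D(w,w')$ |

To define $D(w,w')$, consider the last world of the block of $w$ on the branch to $w'$. If it is a $q$-world, put $D=\{a\}$. If it is an $e$-world, its word $x_1\dots x_n$ lies in the graph of $f$, while the word $\vec v$ at $w'$ does not. Let $r$ be the first position where the two words differ. Then $D$ is

- $\{a\}$ if $w'$ has role $y_j$ or $z_j$ with $j<r$;
- $\{a,b\}$ if $w'$ has role $z_r$;
- $\{b\}$ otherwise.

We verify the hypothesis of Lemma 8. It is trivial unless $w,w',w''$ lie in this order on a branch.

- If all three are upper, either they share a block, or $d(w,w'')$ and one of the other labels equal $\{c\}$.
- If $w''$ is middle, then $d(w,w'')=d(w',w'')$. If $w$ is middle, then $d(w,w'')=d(w,w')$. If $w'$ is middle, then $d(w,w'')$ contains $a$ or $b$.
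- If $w,w'$ are upper and $w''$ is lower, then either $d(w,w')=\{c\}\subseteq d(w,w'')$, or $w,w'$ share a block and $d(w,w'')=d(w',w'')$.
- If $w$ is upper and the others are lower, then either $d(w',w'')=\{c\}\subseteq d(w,w'')$, or $D(w,w')\subseteq D(w,w'')$.
- If all three are lower, then $d(w,w')=\{c\}$. Also $d(w,w'')=\{c\}$, unless the roles are $y_{j-1},y_j,z_j$, in which case $d(w,w'')=d(w',w'')$.

We thus have an exact introspective interpretation. Clauses (C1)–(C5) follow from the table and the valuation, and $\Phi$ holds at $q$-worlds by the choice of $f$.

For (C6), note that $1\le r\le n$. So an $e$-world has no $R_b$-edge to a $y_0$-world and no $R_a$-edge to a $y_n$-world. It has an $R_{a\wedge b}$-edge to a $z_j$-world only when $j=r$, and then $x_j$ and $v_j$ differ. Hence $\varphi$ holds at the root. ∎

## 7. RELATED WORK

The language, the system $\Sigma_\Gamma$ and its semantics come from [Chatalic & Froidevaux 1992], which generalizes the totally ordered setting of [Fariñas & Herzig 1991]. Chatalic and Froidevaux observe that (A1) does more than describe the lattice. Both of our upper bounds rest on this extra strength, through the last case of Lemma 2.

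The closest result to Theorem 4 is in [Michaliszyn & Otop 2013]: unimodal satisfiability is in NEXPTIME over every universally definable class of transitive frames. This is recovered by taking $\Gamma=\{\alpha,T\}$. They also treat finite satisfiability and obtain an NP bound for global satisfiability, and we extend neither result. For two transitive relations, some universal Horn conditions make satisfiability undecidable [Michaliszyn 2018]. Theorem 4 shows that this cannot happen, for any number of relations, when all their unions are transitive. A recent account of the area is given in [Michaliszyn 2026].

In description logics, transitive roles with role hierarchies lead to EXPTIME-completeness [Horrocks & al. 2000]. Unions on the right of role inclusions are admitted, under syntactic restrictions, in [Mosurovic & al. 2013], which does not treat arbitrary universal conditions. In epistemic logic, our joins and exact meets correspond to mutual and distributed knowledge. Mutual knowledge is not introspective there, and adding distributed knowledge leaves the complexity unchanged [Halpern & Moses 1992]. Theorems 3 and 6 should be contrasted with this.

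Several of our tools are classical. Theorem 2 combines transitive filtration [Chellas 1980] with the type elimination of [Pratt 1979]. The new ingredient is the operation $*$, which preserves unions. The recursion defining signatures is in the spirit of the invariants of free idempotent semigroups [Green & Rees 1952]. The use of minimal idempotents comes from Ramsey theory [Hindman & Strauss 1998].

## CONCLUSION AND PERSPECTIVES

For a fixed lattice, all grades can be made positively introspective without losing finite models or leaving PSPACE. Any $\exists^*\forall^*$ postulate can then be added within NEXPTIME. The interpretation of meets matters: with three pairwise incomparable initial grades, intersections make the problem NEXPTIME-complete and can force infinite models.

Three questions remain. We have not determined the complexity of the exact semantics when the largest antichain of $\Gamma_0$ has two elements. Our exponents depend on $\Gamma$, and we have no tight bound when $\Gamma_0$ is part of the input. Finally, Theorem 5 shows that satisfiability in finite exact interpretations is a separate problem, which our construction does not decide.
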